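# On the Randomness Required by Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Monte Carlo optimistic policy iteration assumes that every iteration is simulated with fresh random numbers. We ask how far this assumption can be relaxed while the returns remain unbiased, and we give an exact answer for random numbers produced by a finite-state (hidden Markov) source. The method converges on every nondegenerate discounted problem if and only if the source can emit every finite word. It converges on every discounted problem if and only if the outputs of the source are independent. Thus, strong correlations can be harmless on generic problems, whereas antithetic sampling and random reshuffling can keep the method from ever selecting an optimal policy. We also show that the sample-average method can be derandomized with any normal sequence.

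**Keywords:** Markov Decision Problem, Optimistic Policy Iteration, Monte Carlo, Markov Noise, Variance Reduction, Normal Sequences.

## 1. Introduction

Optimistic policy iteration simulates a greedy policy, moves a cost-to-go estimate a small step towards the observed returns, and immediately recomputes the policy. Tsitsiklis (2002), answering a question of Sutton (1999), proved convergence when all components are updated equally often. Later work has treated stochastic shortest path problems (Chen, 2018; Liu, 2021) and unequal update frequencies, with both positive results (Oliviers & Vinnicombe, 2026a) and counterexamples (Chen, 2026; Oliviers & Vinnicombe, 2026b). In the convergence theorems of this literature, the simulation error has zero mean *given the past*.

Many sampling schemes lack this property, although their returns are unbiased for every fixed policy. One may use antithetic pairs, make shuffled passes through a list of scenarios, or take scenarios from a correlated record. For iterations with a Lipschitz right-hand side, Q-learning included, such dependence leaves the limiting dynamics unchanged (Benveniste, Métivier & Priouret, 1990; Lapeyre, Pagès & Sab, 1990). Optimistic policy iteration, however, is discontinuous, and the greedy policy can become correlated with the next simulation error. General results on discontinuous iterations with Markov noise do not decide what happens. They assume a continuous mean field (Fort, Moulines, Schreck & Vihola, 2016), or lead to a differential inclusion (Yaji & Bhatnagar, 2018), which here can have spurious equilibria.

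We determine exactly which finite-state sources of random numbers preserve convergence. To our knowledge, this question has not been considered before. For problems without ties between actions, the answer depends only on the support of the source: convergence is guaranteed if every finite pattern can occur, and it is lost if even one pattern, however long, is excluded. Once ties are allowed, any dependence at all causes failure on some problem, even one with a unique optimal policy. Our counterexamples are synchronous, exist for every discount factor, and apply to TD(λ) for every λ. We close with results on deterministic sequences and on the model-free method.

## 2. Preliminaries

A *problem* has states $1,\dots,n$, finite action sets, transition probabilities $p_{ij}(u)$, expected one-stage costs $g(i,u)$, and a discount factor $\alpha\in(0,1)$. There are $m$ state-action pairs and $M$ deterministic stationary policies. For $J\in\Re^n$, let
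$$Q_J(i,u)=g(i,u)+\alpha\sum_j p_{ij}(u)J(j),$$
and let $(T_\mu J)(i)=Q_J(i,\mu(i))$ and $(TJ)(i)=\min_uQ_J(i,u)$. The fixed points of $T_\mu$ and $T$ are $J^\mu$ and $J^*$. We write $Q^\mu=Q_{J^\mu}$, and $P_\mu$ for the transition matrix of $\mu$. The vector of ones is $e$, and $\|\cdot\|$ is the maximum norm. The constant $C$ may change from line to line.

A problem is *nondegenerate* if $Q^\mu(i,u)\ne J^\mu(i)$ whenever $u\ne\mu(i)$. Since $J^\mu$ does not depend on such a $g(i,u)$, this holds for all $g$ outside finitely many hyperplanes.

Iteration $t$ receives a *letter* $\xi_t$ from an alphabet $A$ of size $q\ge2$. It may also use a variable $\eta_t$, where the $\eta_t$ are i.i.d. and independent of the mechanism producing the letters. The algorithm is
$$J_{t+1}=(1-\gamma_t)J_t+\gamma_t\big(J^{\mu_t}+w(\mu_t,J_t,\xi_t,\eta_t)\big),\tag{1}$$
where $\mu_t(i)$ minimizes $Q_t(i,\cdot)=Q_{J_t}(i,\cdot)$, with ties broken by a fixed order. The *simulator* $w$ is bounded, uniformly Lipschitz in $J$, and unbiased:
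$$\frac1q\sum_{a\in A}E[w(\mu,J,a,\eta_0)]=0,\qquad\forall\ \mu,J.$$
For Monte Carlo returns, $w$ does not depend on $J$; we allow this dependence in order to cover single-state updates. The stepsizes $\gamma_t\in(0,1]$ are deterministic and nonincreasing, and satisfy
$$\gamma_{t+1}/\gamma_t\to1,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.$$
By *sample averaging* we mean $\gamma_t=1/(t+2)$, so that $J_0$ counts as one observation.

A *source* has a hidden state $h_t$ in a finite set $H$. Given the past, the distribution of $(\xi_t,h_{t+1})$ depends only on $h_t$. We assume that the chain $h_t$ is irreducible, possibly periodic, and that $\xi_t$ is uniform in steady state. A finite word is *forbidden* if it has probability zero from every hidden state. The source is *independent* if its letters are independent in steady state.

For example, antithetic pairs of bits, and successive random permutations of $A$, are sources that forbid three equal letters in a row. A source that repeats its last letter with a probability in $(0,1)$, and otherwise draws a uniform letter, is dependent but has no forbidden word.

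We call a source *safe* for a problem if $J_t\to J^*$ with probability 1, for every simulator, stepsize sequence, $J_0$, and $h_0$. Our main result is the following.

**Proposition 1**

*(a) A source is safe for all nondegenerate problems if and only if it has no forbidden word.*

*(b) A source is safe for all problems if and only if it is independent.*

Tsitsiklis (2002, Prop. 1) shows that (1) converges to $J^*$ with probability 1 if the noise has zero mean and bounded variance given the history of the algorithm. This gives sufficiency in (b), in steady state and hence from every $h_0$. The other three implications follow from Props. 3, 8, and 9.

We will use two tools. Let $\mathcal F_t$ be generated by $h_0,\dots,h_t$ and by $\xi_s,\eta_s$ for $s<t$. If $f(a,\eta)$ is bounded and has zero mean when $a$ is uniform, the Poisson equation for the hidden chain gives
$$f(\xi_t,\eta_t)=d_t+\chi(h_t)-\chi(h_{t+1}),\qquad E[d_t\mid\mathcal F_t]=0,\tag{2}$$
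where $\chi$ depends linearly on $f$ and $\|\chi\|\le C\sup|f|$. The second tool is a deterministic, quantitative form of the Bellman residual argument of Tsitsiklis (2002).

**Lemma 2** *Given policies $\mu_0,\dots,\mu_{N-1}$, vectors $w_0,\dots,w_{N-1}$, and numbers $z(i,u)$, let*
$$S_k=\sum_{s<k}(J^{\mu_s}+w_s),\qquad Y_k(i,u)=z(i,u)+kg(i,u)+\alpha\sum_jp_{ij}(u)S_k(j).$$
*Suppose that each $\mu_k(i)$ minimizes $Y_k(i,\cdot)$ to within $1/N$. Suppose also that, for some $B\in[1,N]$, we have $\|z\|\le B$ and*
$$\Big\|\sum_{s<k:\ \mu_s=\mu}w_s\Big\|\le B,\qquad\forall\ \mu,\ k\le N.\tag{3}$$
*Then $\|S_N/N-J^*\|\le C(B/N)^{1-\alpha}$, where $C$ depends only on the problem.*

**Proof** Let $X_k(i)=\min_uY_k(i,u)-S_k(i)$. Bounding the minimum at time $k+1$ by the value at $\mu_k(i)$, and using $T_{\mu_k}J^{\mu_k}=J^{\mu_k}$, we obtain
$$X_{k+1}\le X_k+e/N+(\alpha P_{\mu_k}-I)w_k.$$
Summing, and grouping the terms by policy, gives $X_k\le CBe$.

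Fix $1\le k<N$ and let $J=S_k/k$. Since $Y_k=z+kQ_J$, we have
$$T_{\mu_k}J\le J+(CB/k)e,\qquad T_{\mu_k}J\le TJ+(CB/k)e.$$
Applying $T_{\mu_k}$ repeatedly to the first inequality gives $J^{\mu_k}\le T_{\mu_k}J+(CB/k)e$. The second then yields
$$0\le J^{\mu_k}-J^*\le\big(\alpha\|J-J^*\|+CB/k\big)e.$$
Let $\delta_k=\sum_{s<k}\|J^{\mu_s}-J^*\|$, so that $\|S_k-kJ^*\|\le\delta_k+MB$. For some constant $C'$,
$$\delta_{k+1}+C'B\le(1+\alpha/k)(\delta_k+C'B).$$
At $k=\lceil B\rceil$ we have $\delta_k\le CB$. Iterating from there gives $\delta_N\le CB(N/B)^\alpha$. ∎

## 3. Sources without Forbidden Words

**Proposition 3** *Suppose that the problem is nondegenerate and that the source has no forbidden word. Then $J_t\to J^*$ with probability 1. Moreover, the total number of changes of $\mu_t$ has an exponentially decaying tail.*

**Proof** We show that, with probability bounded away from zero, the policy settles after a bounded number of changes. This plan resembles the lock-in argument of Oliviers & Vinnicombe (2026a) for martingale noise. Here, a single letter can affect all components, and some letters may be impossible from the current hidden state. The main task is to get away from near-ties in spite of this.

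The iterates are bounded, whichever policies are simulated. Hence there is some $\Lambda\ge1$ such that each difference $Q_t(i,u)-Q_t(i,v)$ changes by at most $\Lambda\gamma_t$ at iteration $t$. Define the *gaps*
$$z_t(i,u)=\big(Q_t(i,u)-\min_vQ_t(i,v)\big)/\gamma_t.$$
An action is *close* if its gap is at most $\Lambda$. A policy $\nu$ *leads by* $L$ if $z_t(i,u)\ge L$ whenever $u\ne\nu(i)$. Let $\Delta>0$ be the minimum of $|Q^\mu(i,u)-J^\mu(i)|$ over all $\mu$, $i$, and $u\neq\mu(i)$.

**Lemma 4** *For each $h\in H$ there is a word $V_h$ such that every word beginning with $V_h$ has positive probability from $h$.*

**Proof** By irreducibility, it suffices to find one such $h$. If there is none, then for every $h$, every word can be extended to a word that is impossible from $h$. Making such an extension for each hidden state in turn produces a forbidden word. ∎

**Lemma 5** *For every $L>0$ there are $\bar N$, $t_0$, and $\kappa>0$ with the following property. For each $t\ge t_0$, there are an $\mathcal F_t$-measurable policy $\nu$ and integer $N\le\bar N$ such that:*

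*(a) $J^\nu\le J^\mu$ for every $\mu$ that uses only actions that are close at time $t$;*

*(b) given $\mathcal F_t$, the probability that $\nu$ leads by $L$ at time $t+N$ is at least $\kappa$.*

**Proof** Let $b_0=\Lambda$ and $b_{l+1}=b_l+L+\Lambda N(b_l)$, where the function $N(\cdot)$ is chosen below. Let $\bar N=\max_{l\le m}N(b_l)$. One of the intervals $(b_l,b_{l+1}]$, $0\le l\le m$, contains none of the $m$ gaps at time $t$. Take the first such interval, and set $b=b_l$ and $N=N(b)$.

Form a restricted problem by retaining the actions whose gaps are at most $b$, and let $\nu$ be optimal for it. Then (a) holds. Every discarded action has a gap of at least $L$ throughout $[t,t+N]$. Every retained action $u\ne\nu(i)$ satisfies $Q^\nu(i,u)\ge J^\nu(i)+\Delta$.

Define $S_k$ and $Y_k$ as in Lemma 2, for the restricted problem, using $z=z_t$, the policies $\mu_{t+k}$, and the vectors $w(\mu_{t+k},J_t,\xi_{t+k},\eta_{t+k})$. The stepsize and Lipschitz assumptions give
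$$J_{t+k}=(1-k\gamma_t)J_t+\gamma_tS_k+o(\gamma_t),\qquad k\le N,$$
as $t\to\infty$, uniformly over all realizations. Thus, for retained actions,
$$\big(Q_{t+k}(i,u)-Q_{t+k}(i,v)\big)/\gamma_t=Y_k(i,u)-Y_k(i,v)+o(1).\tag{4}$$
Choose $t_0$ so that the error in (4) is at most $1/\bar N$.

Suppose for the moment that the next $N$ letters consist of $V_{h_t}$ followed by independent uniform letters. Apart from a bounded initial contribution, the sums in (3) are then martingales with bounded increments. By Doob's inequality, with probability at least $1/2$ they are all bounded by $C\sqrt N$. On this event, Lemma 2 applies with $B=b+C\sqrt N$.

There are finitely many restricted problems. We can therefore choose $N(b)\ge\max_h|V_h|$, independently of $t$, so large that $B\le N$, that Lemma 2 gives $\|S_N/N-J^\nu\|\le\Delta/4$, and that $N\Delta/2\ge b+L+1$. For retained $u\ne\nu(i)$, we then have
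$$Y_N(i,u)-Y_N(i,\nu(i))\ge N\Delta/2-b\ge L+1.$$
By (4) and $\gamma_{t+N}\le\gamma_t$, the policy $\nu$ leads by $L$ at time $t+N$.

We now return to the actual source, and let $\rho$ be its smallest positive transition probability. Each word of length $N$ beginning with $V_{h_t}$ has conditional probability at least $\rho^N$, and the distribution of the $\eta$'s is unchanged. Hence (b) holds with $\kappa=\rho^{\bar N}/2$. ∎

**Lemma 6** *There are $L>\Lambda$ and $t_0$ with the following property. Suppose that $\nu$ leads by $L$ at time $t\ge t_0$, and let $\tau$ be the first later time at which an action not used by $\nu$ is close. Then $\mu_s=\nu$ for $t\le s\le\tau$. With conditional probability at least $1/2$, either $\tau=\infty$, or some policy using only close actions at time $\tau$ is strictly better than $\nu$.*

**Proof** The first claim follows from the definition of $\Lambda$. For the second, we may therefore consider the process that simulates $\nu$ forever after time $t$.

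Fix $(i,u)$ with $Q^\nu(i,u)\ge J^\nu(i)+\Delta$, and let $D_s=Q_s(i,u)-Q_s(i,\nu(i))$. For an integer $K$, let $Z_s=(D_{s+K}-D_s)/\gamma_s$. Then $|Z_s|\le K\Lambda$. Freezing $J_s$ in the simulator and using (2), we obtain
$$E[Z_s\mid\mathcal F_s]\ge K(\Delta-D_s)-C-o(1),$$
with $C$ independent of $K$. Choose $K$, and then $t_0$, so that the right-hand side is at least 1 whenever $D_s\le\Delta/2$. For a sufficiently small constant $\theta>0$, we have $E[e^{-\theta Z_s}\mid\mathcal F_s]\le1$ in that case.

Let $\Phi_s=\exp(-\theta\max\{D_s,0\}/\gamma_s)$. Since the stepsizes are nonincreasing,
$$\Phi_{s+K}\le\min\{1,\ \exp(-\theta D_s/\gamma_s-\theta Z_s)\}.$$
Considering separately the cases $D_s<0$, $0\le D_s\le\Delta/2$, and $D_s>\Delta/2$, we find that
$$E[\Phi_{s+K}\mid\mathcal F_s]\le\Phi_s+C\gamma_s^2.$$
If $D_{s'}\le\Lambda\gamma_{s'}$ for some $s'\in[s,s+K)$, then $\Phi_s\ge e^{-\theta K\Lambda}$. Apply the maximal inequality to the nonnegative supermartingale $\Phi_s+C\sum_{r\ge s}\gamma_r^2$, along $s=t,t+K,\dots$. The probability that $D_{s'}\le\Lambda\gamma_{s'}$ ever occurs is at most
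$$e^{\theta K\Lambda}\Big(e^{-\theta L}+C\sum_{r\ge t_0}\gamma_r^2\Big),$$
which is below $1/(2m)$ for large $L$ and $t_0$.

Thus, with probability at least $1/2$, no such pair $(i,u)$ is close at time $\tau$. If $\tau<\infty$, nondegeneracy then implies that the action that has become close satisfies $Q^\nu(i,u)<J^\nu(i)$. Substituting it into $\nu$ gives a strictly better policy. ∎

Take $L$ from Lemma 6, and $t_0$ large enough for both lemmas. Starting at any stopping time after $t_0$, apply Lemmas 5 and 6 alternately. As long as their favorable events occur, each policy $\nu$ is strictly better than the preceding one, so that $\tau=\infty$ within $M$ rounds. Hence, with conditional probability at least $(\kappa/2)^M$, there are at most $M\bar N$ further policy changes. Repeating this after every $M\bar N+1$ changes gives the exponential tail.

It remains to identify the limit. For each fixed $\nu$, the series $\sum_t\gamma_tw(\nu,J_t,\xi_t,\eta_t)$ converges with probability 1. Indeed, apply (2), with a function $\chi_J$ that is bounded and Lipschitz in $J$. The martingale part converges. After summation by parts, the remaining terms are bounded by $C(\gamma_{t-1}-\gamma_t+\gamma_{t-1}^2)$, which is summable.

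If the policy is eventually $\nu$, the convergence of this series and $\sum_t\gamma_t=\infty$ imply that $J_t\to J^\nu$. By continuity, $\nu$ is greedy for $J^\nu$, and therefore $J^\nu=J^*$. ∎

The result also covers the variant in which the letter selects a single state to be updated. If $R(i)$ is a bounded unbiased return, that variant is of the form (1), with stepsize $\gamma_t/n$ and
$$w(i)=n\mathbf 1\{\xi_t=i\}\big(R(i)-J(i)\big)-\big(J^\mu(i)-J(i)\big).$$
The iterates remain in a box, on which $w$ is bounded. Thus, on nondegenerate problems, the initial states may be drawn from any source without forbidden words.

## 4. Sources with a Forbidden Word

Both of our counterexamples use the greedy policy as a memory of the recent letters. We first show how to make the algorithm follow a prescribed walk.

Let $G$ be a finite set. For $v\in G$, let $F_v(y)=o_v+\ell_v\cdot y$ be an affine function on $\Re^d$. Let $f(u,a)\in\Re^d$ be steps whose average over $a\in A$ is the same vector $\bar f$ for all $u\in G$. Consider the walk
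$$y_0=0,\qquad u_t=\arg\min_vF_v(y_t),\qquad y_{t+1}=y_t+f(u_t,\xi_t),\tag{5}$$
and assume that the minimizers along it are unique.

The *associated problem* has state set $G$ and action set $G$. At state $v$, action $u$ leads to state $u$, at the random cost
$$(\ell_v-\ell_u)\cdot f(u,a)+\ell_u\cdot\bar f,$$
where $a$ is a uniform letter. The expected cost is $g(v,u)=\ell_v\cdot\bar f$, so a greedy policy sends every state to a minimizer of $J_t$. The cost is deterministic when $v=u$, and so only the first cost of each trajectory is random. The simulator draws that cost with $a=\xi_t$ and reports the discounted return. (Nonconstant policies do not arise, and we set $w=0$ for them.)

**Lemma 7** *With sample averaging and $J_0(v)=o_v$, the policy $\mu_t$ sends every state to $u_t$, and*
$$(t+1)J_t(v)=F_v(y_t)+\sum_{s<t}\ell_{u_s}\cdot\Big(\frac{\bar f}{1-\alpha}-f(u_s,\xi_s)\Big).\tag{6}$$

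**Proof** If (6) holds at time $t$, then $u_t$ minimizes $J_t$. The return from $v$ is then $(\ell_v-\ell_{u_t})\cdot f(u_t,\xi_t)+\ell_{u_t}\cdot\bar f/(1-\alpha)$. Adding it to (6) gives the same identity at time $t+1$. ∎

**Proposition 8** *For every word $W$ of length $k$ and every $\alpha$, there are a nondegenerate problem with $k+1$ states, a simulator, and a vector $J_0$ with the following property. Under sample averaging, along every letter sequence that avoids $W$, no $\mu_t$ is optimal and $\liminf_t\|J_t-J^*\|>0$.*

**Proof** We use a form of the pattern-waiting martingale of Li (1980). Let $G=\{0,\dots,k\}$. For $j<k$, let $\pi(j,a)$ be the length of the longest prefix of $W$ that is a suffix of $W_1\cdots W_ja$. Started at 0, the automaton $j\mapsto\pi(j,a)$ first reaches $k$ when $W$ first appears.

Let $\tau_j$ be the expected time to reach $j$ from 0 under independent uniform letters. The automaton moves up by at most one at each step. Hence $0=\tau_0<\dots<\tau_k$, and the expected time from $j$ to $k$ is $\tau_k-\tau_j$. Conditioning on the first letter shows that
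$$f(j,a)=\tau_{\pi(j,a)}-\tau_j$$
has average $\bar f=1$. We also set $f(k,a)=1$.

Let $F_j(y)=\tau_j^2+\ell_jy$. If $\ell_j=-2\tau_j$, the unique minimizer at $y=\tau_j$ is $j$, and $\ell_0>\dots>\ell_k$. Both properties survive a small perturbation of $\ell$. In the associated problem,
$$Q^\mu(v,u)-J^\mu(v)=\alpha\big(J^\mu(u)-J^\mu(\mu(v))\big),\qquad J^\mu=(I-\alpha P_\mu)^{-1}\ell.$$
For $u\ne\mu(v)$, the first expression is a nonzero linear form in $\ell$, because the rows of an invertible matrix are distinct. We can therefore choose the perturbation so that the problem is nondegenerate.

If the letters avoid $W$, induction shows that $u_t$ is the state of the automaton, that $y_t=\tau_{u_t}$, and that $u_t\ne k$. But $J^*(v)=\ell_v+\alpha\min_uJ^*(u)$, so the only optimal policy sends every state to $k$. Finally, $y_t$ is bounded, and (6) gives $J_t(0)-J_t(k)\to0$, whereas $J^*(0)-J^*(k)=\ell_0-\ell_k>0$. ∎

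For antithetic bits, we may take $W=111$ and $\tau=(0,2,6,14)$, so four states suffice. The proposition applies to deterministic sequences as well. These include every periodic sequence, and the leading digits of van der Corput sequences and of irrational rotations, whose runs are bounded.

## 5. Dependent Sources and Problems with Ties

When every word is possible, we use an unbounded walk. It circles the origin, places a bet on the letters whenever it meets an axis, and uses its winnings to move inward. The effect of boundary pushes on a driftless planar process is familiar from reflected Brownian motion (Varadhan & Williams, 1985).

**Proposition 9** *Suppose that the source has no forbidden word and is not independent. For every $\alpha$ and every $\delta>0$, there are a problem with a unique optimal policy, a simulator, and a vector $J_0$ with the following property. Under sample averaging, with probability at least $1-\delta$, no $\mu_t$ is optimal and $\inf_t\|J_t-J^*\|>0$.*

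**Proof** We start with the bet. Some word, of length $k$ say, has steady-state probability greater than $q^{-k}$. For $W\in A^N$, let $\psi(W)$ be $q^k$ times the number of occurrences of that word in $W$, minus $N-k+1$. Then $\psi$ is integer-valued and has average zero over $A^N$. By the ergodic theorem, we can fix $N\ge2$ such that $E_h[\psi(\xi_0\cdots\xi_{N-1})]>0$ for every initial hidden state $h$. For a shorter word $V$, let $\psi(V)$ be the average of $\psi$ over the completions of $V$.

To record the letters during a bet, we use a function $\phi$ on words of length at most $N$. We require that
$$\phi(\emptyset)=0,\qquad\phi(V)=\frac1q\sum_a\phi(Va)\quad\text{for }|V|<N,$$
that $\phi$ be integer-valued on $A^N$, and that its values for $0<|V|<N$ be distinct elements of $1/q+\mathbb Z$. Such a function can be built one level at a time. The integer $q\phi(V)$ is a sum of $q$ elements of $1/q+\mathbb Z$, and also of $q$ integers. Adding suitable large integers with zero sum avoids repetitions.

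Multiply $\psi$ by a positive integer so that $E_h[\psi]\ge\max|\phi|+1$ for all $h$. Let $b$ be an integer bound on $|\phi|$ and $|\psi|$. Let $\zeta(a)$ equal $1$ for one letter, $-1$ for another, and 0 for the rest.

The walk starts at the origin of the plane. At an integer point $(x,x')$, with radius $r=|x|+|x'|$, it moves as follows.

(i) Off the axes, it takes the step $\zeta(\xi_t)(\operatorname{sgn}x,-\operatorname{sgn}x')$. This preserves $r$.

(ii) On an axis, if $r\le2b$, it adds $\zeta(\xi_t)$ to the first coordinate that is zero.

(iii) From $(0,x')$ with $r>2b$, it reads $N$ letters. After reading the word $V$, it is at $(\phi(V),\,x'-\psi(V)\operatorname{sgn}x')$. The rule on the other axis is symmetric. After the full word $W$, the walk is at an integer point, and $r$ has changed by $|\phi(W)|-\psi(W)$.

All positions lie in the lattice $q^{-N}\mathbb Z^2$. Let $G$ be the set of lattice points in $[-2b-1,2b+1]^2$. Each position $y_t$ has a unique nearest point $u_t\in G$, obtained by clipping its coordinates.

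The next step is determined by $u_t$ and $\xi_t$. This is clear at integer points. In the middle of (iii), exactly one coordinate has absolute value at most $b$. That coordinate is not an integer and identifies $V$, while the sign of the other identifies the half-axis. Furthermore, every step has average zero over the letters. The walk is therefore of the form (5), with $\bar f=0$ and $F_v(y)=v\cdot v-2v\cdot y$. (We set $f=0$ at unused points of $G$.)

**Lemma 10** *There is some $c>0$ such that, with probability 1, for all large $t$, we have $u_{s+1}\ne u_s$ for at least $ct$ of the times $s<t$.*

**Proof** Divide time into rounds. A round starts at an integer point on an axis. It applies (ii) until the walk moves, or (iii) once, and then applies (i) for as long as the walk is off the axes. Every round changes $u_t$ at least once. Let $r_j$ and $\mathcal G_j$ be the radius and the history at the start of round $j$, and let $D_j$ be its duration.

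We have $|r_{j+1}-r_j|\le2b$, and $E[r_{j+1}-r_j\mid\mathcal G_j]\le-1$ when $r_j>2b$. Hence, for every sufficiently small $\theta>0$, the variables $R_j=e^{\theta r_j}$ satisfy
$$E[R_{j+1}\mid\mathcal G_j]\le(1-\theta/2)R_j+C.\tag{7}$$
Fix $\theta$ so that this also holds for $2\theta$. Then $\sup_jE[R_j^2]<\infty$.

During (i), the quantity $|x|$ moves by $\zeta(\xi_t)$ until it leaves $(0,r)$. Apply (2) to $\zeta$. Arbitrarily long runs with $\zeta=1$ are possible, so $d_t$ is nonzero on some transition of positive probability. By irreducibility, the martingale $\sum_td_t$ gains a conditional variance bounded away from zero in every $|H|$ steps. It stays within $r+C$ of its initial value until the end of the block of $|H|$ steps in which the exit occurs.

Optional stopping of its square now bounds the expected exit time by $C(1+r)^2$, from any position and hidden state. Repeated use of Markov's inequality bounds the second moment by $C(1+r)^4$. The waiting time in (ii) has a geometric tail, and (iii) takes $N$ steps. Consequently,
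$$E[D_j\mid\mathcal G_j]\le E[D_j^2\mid\mathcal G_j]\le CR_j.$$
By (7), for a large constant $K$, the variables $D_j+K(R_{j+1}-R_j)$ have conditional means bounded above by a constant. They also have bounded second moments. The strong law for martingales and the positivity of $R_j$ give $\limsup_l\,l^{-1}\sum_{j<l}D_j\le C$, which proves the lemma. ∎

In the associated problem, all expected costs are zero. Let $\sigma_t=(t+1)\min_{v\in G}J_t(v)$. By (6),
$$\sigma_{t+1}-\sigma_t=F_{u_{t+1}}(y_{t+1})-F_{u_t}(y_{t+1}).$$
This is zero if $u_{t+1}=u_t$, and is otherwise a negative multiple of $q^{-2N}$. With $\epsilon=cq^{-2N}/2$, Lemma 10 shows that $\sup_t(\sigma_t+\epsilon t)$ is finite with probability 1.

We now add a state $\star$, and an action at every state that leads to it. Every action at $\star$ costs $-\epsilon$, and moving to $\star$ from another state is free. Then $J^*(\star)=J^*(v)-\epsilon$ for all $v\in G$, and the only optimal policy sends every state to $\star$.

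Until the new action is first selected, the old components evolve as before, and $(t+1)J_t(\star)=J_0(\star)-\epsilon t$. Choose $J_0(\star)$ so large that it exceeds $\sup_t(\sigma_t+\epsilon t)$ with probability at least $1-\delta$. On that event, $J_t(\star)>\min_{v\in G}J_t(v)$ for all $t$. The new action is never selected, and $\|J_t-J^*\|\ge\epsilon/2$ for all $t$. ∎

This completes the proof of Prop. 1.

Props. 8 and 9 also hold for synchronous optimistic TD(λ), for every $\lambda\in[0,1]$. In our problems, all trajectories of an iteration coincide after their first transition. The TD(λ) target thus differs from the Monte Carlo return by an amount that is the same at all states. The policies and the differences $J_t(v)-J_t(v')$ are unchanged, and both conclusions rest only on these. In particular, failure occurs even for $\lambda=0$, where the mean target $TJ$ is a contraction.

## 6. Deterministic Sequences

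A sequence is *normal* if, for every $k$, each word of length $k$ occurs in it with limiting frequency $q^{-k}$. An example is Champernowne's concatenation of the base-$q$ expansions of $1,2,3,\dots$. Normal sequences cannot be exploited by finite-state gamblers (Schnorr & Stimm, 1972), or compressed by real-time counter machines (Becher, Carton & Heiber, 2015). The next result is in the same spirit, as is the work of Chentsov (1967) on Markov chain simulation.

**Proposition 11** *Suppose that the simulator has the form $w(\mu,a)$ and that the letter sequence is normal. Then, under sample averaging, $J_t\to J^*$ for every problem and every $J_0$.*

**Proof** The vector $(t+1)Q_t$ is the vector $Y_t$ of Lemma 2, with $z=Q_0$. Its increment is determined by $(\mu_t,\xi_t)$, so its displacement over fewer than $N$ steps has at most $N^{Mq}$ possible values.

Each value of $Y_t$ defines a *rule*, which gives the policy at time $t+k$, for $k<N$, as a function of the $k$ intervening letters. The rule is determined by comparing each of at most $m^2$ differences $Y_t(i,u)-Y_t(i,v)$ with at most $N^{Mq}$ fixed numbers. Hence there are at most $(2N^{Mq}+1)^{m^2}$ rules, a polynomial in $N$.

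Fix $\epsilon>0$. Call a word $a_0\cdots a_{N-1}$ *bad* if, for some rule and some $\mu$, the sum of $w(\mu,a_k)$ over the times $k$ at which the rule selects $\mu$ has norm greater than $\epsilon N$. By the Azuma–Hoeffding inequality, each rule and policy account for an exponentially small fraction of $A^N$. We can therefore fix $N$ so that the fraction of bad words is at most $\epsilon$. By normality, the times at which a bad word begins have density at most $\epsilon$.

Averaging over all windows of length $N$ gives
$$\limsup_{t\to\infty}\frac1t\Big\|\sum_{s<t:\ \mu_s=\mu}w(\mu,\xi_s)\Big\|\le C\epsilon,\qquad\forall\ \mu,$$
where $C$ depends only on the bound on $w$. Since $\epsilon$ is arbitrary, Lemma 2 applies to the first $t$ iterations with $B=o(t)$. Thus $J_t=(J_0+S_t)/(t+1)\to J^*$. ∎

## 7. The Model-Free Case

The model-free method maintains a table $Q_t$, selects $\mu_t$ greedily from it, and updates
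$$Q_{t+1}=(1-\gamma_t)Q_t+\gamma_t(Q^{\mu_t}+w_t).$$
Following Tsitsiklis (2002), we treat each pair $(i,u)$ as an extra state, reached from $i$ at no cost. With discount factor $\sqrt\alpha$, the cost-to-go of that state is $Q^\mu(i,u)$, and nondegeneracy is preserved. All of our convergence results therefore carry over.

Conversely, each of our counterexamples is also a model-free iteration for a one-state problem, whose actions are the former states, with the same expected costs and noise terms. Hence Prop. 1 holds for the model-free method too. This last reduction makes the first-stage noise depend on the policy being evaluated, so we add an example with an ordinary simulator.

Let $\alpha=1/2$, and consider one nonterminal state with three actions. Waiting costs $-1$ per stage. The other two actions terminate, at costs $-1+3\xi$ and $-1-3\xi$, where $\xi$ is a random sign. Thus $Q^*=(-2,-1,-1)$. We use sample averaging, $Q_0=(-1,0,0)$, and antithetic pairs of signs.

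Suppose that the first pair is $(1,-1)$; the other case is symmetric. The greedy policy waits, and the returns are $(-2,2,-4)$. The third action becomes greedy, and the next returns are $(0,-4,2)$. The pair has added $-2$ to each running total, so the same reasoning applies to every later pair. Hence $Q_t\to(-1,-1,-1)\ne Q^*$, and every second policy is suboptimal.

## 8. Discussion and Conclusions

Sampling schemes that improve the evaluation of a fixed policy can defeat optimistic policy iteration. On nondegenerate problems, occasional irregular stretches of letters carry the iterates away from near-ties, and variance reduction can remove such stretches. For schemes made of independent blocks, there is a simple remedy: keep the policy fixed during each block, and update with the block average. The noise is then a martingale difference, and the theorem of Tsitsiklis (2002) applies.

Our results have some limitations. The counterexamples use sample averaging, one letter shared by all trajectories of an iteration, and costs tailored to the source. They do not show that failure is typical. The constants in Prop. 3 come from waiting for particular words and can be very large. Finally, we do not know whether Prop. 3 extends to TD(λ) with $\lambda<1$, where the drift near a tie depends on $J_t$ and may vanish even in a nondegenerate problem.
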